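# The Price of Choosing the Smoothing Functional Without Knowing the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a random element of a separable Hilbert space, and let $g=Kf+\sigma W$, where $W$ is Gaussian white noise. Tikhonov regularization minimizes $\|Kx-g\|^2+\alpha\Omega(x)$. We ask whether $\Omega$ has to be adapted to $K$. Suppose that a Sobolev-type norm of $f$, of any positive order, has a stretched exponential moment. We construct one nonconvex $\Omega$ that serves for every bounded linear $K$ for which the small-ball probabilities of $Kf$ decay faster than every power of the radius. With $\alpha=2\sigma^2$, its mean square error is twice the least error attainable by any method, up to a term smaller than every power of $\sigma$. For infinite-dimensional log-concave distributions, and for distributions with an independent infinite-dimensional Gaussian component, this covers every injective $K$. For one distribution of the latter kind, no $\alpha\Omega$ chosen independently of $K$ improves the factor 2 for all $K$, and every such convex choice converges arbitrarily slowly for some $K$. The construction does not give an efficient algorithm.

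## 1. Introduction.

Suppose that a function $f$ is to be computed from the data

$$g(t)=\int_0^1K(t,\tau)f(\tau)\,d\tau+\sigma W(t),\qquad 0\le t\le 1,\tag{1}$$

where $W$ is Gaussian white noise and $\sigma$ is known. We write $g=Kf+\sigma W$. We allow $K$ to be any bounded linear operator from a real, separable, infinite-dimensional Hilbert space $H$ into another, which we identify with $\ell^2$. Square-integrable kernels correspond to Hilbert–Schmidt operators. Regularization replaces (1) by the problem

$$\text{Minimize }\ \|Kx-g\|^2+\alpha\Omega(x).\tag{2}$$

As usual with white noise, the first term stands for $\|Kx\|^2-2\langle Kx,g\rangle$. For each $x$ this is defined almost surely. If $K$ is Hilbert–Schmidt, then $K^*g\in H$, and it is defined for all $x$ at once.

Cullum [1] argued that $\Omega$ should be matched both to the solution and to the decay of the singular values of $K$. The same paper records a theorem of Aref'eva [2] that points the other way. For convolution equations, the best Fourier multiplier penalty is the noise variance divided by the power spectrum of the solution, and $K$ does not enter. That theorem compares only linear methods. Can a functional chosen without knowledge of $K$ compete with *all* methods, including nonlinear methods designed for the given $K$? The question arises whenever a regularizer is learned once from examples and then used with different instruments.

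We assume that $f$ is independent of $W$ and has a distribution $\mu$, which we call the ensemble. The least mean square error of any method is

$$R_*(K,\sigma)=E\|f-E(f\mid g)\|^2.\tag{3}$$

We use two conditions. Fix an orthonormal basis $e_1,e_2,\dots$ of $H$, and put $\|x\|_s^2=\sum k^{2s}\langle x,e_k\rangle^2$. For the cosine basis of $L_2(0,1)$ this is a norm of Sobolev type. The first condition asks for a little smoothness:

$$E\exp(\|f\|_s^\kappa)<\infty\quad\text{for some }s>0,\ \kappa>0.\tag{4}$$

The second says that the exact data have infinitely many degrees of freedom:

$$q_K(r):=\sup_aP(\|Kf-a\|\le r)=O(r^d)\quad\text{as }r\downarrow0,\text{ for every }d.\tag{5}$$

Our functional is simple to describe. Draw a list $x_1,x_2,\dots$ of independent examples from $\mu$, once and for all, and set

$$\Omega(x)=\min\{\log i: x_i=x\},\tag{6}$$

with $\Omega=\infty$ off the list. We prove that under (4) almost every list has the following property. For every $K$ satisfying (5), the solution $f_\sigma$ of (2) with $\alpha=2\sigma^2$ satisfies

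$$E\|f_\sigma-f\|^2=2R_*(K,\sigma)+O(\sigma^M)\quad\text{as }\sigma\downarrow0,\text{ for every }M.\tag{7}$$

The expectation is over $f$ and $W$ only, and $K$ may be chosen after inspecting the list. No source condition is needed, and no relation between the singular functions of $K$ and the basis $e_k$.

For Gaussian $\mu$, the Wiener filter is optimal for every $K$. Alberti, De Vito, Lassas, Ratti and Santacesaria [3] showed that for general $\mu$ the best *quadratic* functional does not depend on $K$. Gribonval [4] and Gribonval and Machart [5] showed, in finite dimensions, that $E(f\mid g)$ solves a problem of the form (2), but their $\Omega$ depends on $K$ and $\sigma$. Liu [6] studies the obstruction to using one such $\Omega$ at two noise levels. Celentano and Montanari [7] and Tan, Yang and Rush [8] find limits on convex functionals for large random matrices. For non-Gaussian ensembles, the optimal functionals constructed in [8] vary with the spectrum of the matrix.

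The factor 2 is familiar as the cost of drawing from a conditional distribution instead of taking its mean. Donoho [9] obtained it for a minimum complexity rule in the denoising of stationary ergodic sequences. Zhu, Baron and Duarte [10] conjectured an analogue for random measurement matrices. Penalties that are code lengths on a countable list were analyzed by Barron and Cover [11].

The closest earlier result is the Poisson representation of Maddison, Tarlow and Minka [12] and of Li and El Gamal [13]. It implies that, for $K$ and $\sigma$ fixed in advance, a random functional resembling (6) has error $2R_*$ *on average over its own randomness*. It does not control one realization for all $K$. To obtain this control we use concentration strong enough to survive a union bound over operators. That strategy comes from information theory; see Ahlswede [14] and Cuff [15].

In Section 2 we state the Poisson representation and prove two estimates that hold uniformly in the operator. In Section 3 we prove (7), together with versions for other measures of error and for Lipschitz nonlinear operators. In Section 4 we construct an ensemble for which the factor 2 cannot be lowered, and for which convex functionals chosen independently of $K$ guarantee no rate at all. Section 5 lists what remains open.

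## 2. Li and El Gamal [13].

Dividing by $\sigma$, we write the data as $y=Af+W$ with $A=K/\sigma$. In this section $A:H\to\ell^2$ may be any map with Lipschitz constant at most $n$, where $n\ge2$. We assume (4).

Let $\gamma$ be the law of $W$ on the space of real sequences, $P_x$ the law of $Ax+W$, and $Q$ the law of $y$. Using jointly measurable versions, put

$$L_x(y)=\exp\big(\langle Ax,y\rangle-\tfrac12\|Ax\|^2\big),\qquad Z=\int L_x\,\mu(dx),\qquad p_x=L_x/Z.$$

Then $P_x=L_x\gamma=p_xQ$, and the conditional law of $f$ given $y$ is $p_x(y)\mu(dx)$. Under $P_x$,

$$\log(L_x/L_{x'})\ \text{ is normal with mean }v/2\text{ and variance }v=\|Ax-Ax'\|^2.\tag{8}$$

With (6) and $\alpha=2\sigma^2$, problem (2) asks for the index that minimizes the *score*

$$S_i(y)=i/p_{x_i}(y).$$

In case of ties we take the least index. Since $p_{x_i}\ge i/u$ wherever $S_i\le u$, every event $V$ satisfies

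$$Q(V,\ S_i\le u)\le(u/i)\,P_{x_i}(V,\ S_i\le u).\tag{9}$$

We use two known theorems. The first is a case of the mapping theorem for Poisson processes.

**THEOREM 1 ([12], [13]).** *Let $T_1<T_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, independent of the list. Let $p>0$ be a probability density with respect to $\mu$. Then the points $(x_i,T_i/p(x_i))$ form a Poisson process with intensity $p\mu\otimes dt$. In particular, the $x_i$ that minimizes $T_i/p(x_i)$ has law $p\mu$.*

**THEOREM 2 (WU [16]).** *Let $F$ be a bounded measurable function of a Poisson process with $\sigma$-finite intensity $\nu$. Suppose that adding a point $z$ to any configuration changes $F$ by at most $h(z)$, where $h\le h_0$ and $\int h^2d\nu\le v$. Then*

$$P(|F-EF|> r)\le2\exp\Big(-\frac r{2h_0}\log\Big(1+\frac{h_0r}v\Big)\Big).$$

By (4), the following series has finite expectation, so almost every list satisfies

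$$\sum_{i\ge1}\frac{\exp(\|x_i\|_s^\kappa)}{i\log^{3/2}(1+i)}<\infty.\tag{10}$$

In Sections 2 and 3, constants $C$ may depend on $\mu$ and on the list, but not on $A$ or $n$.

**LEMMA 1.** *Fix a list satisfying (10). For $u\ge e$,*

$$Q(S_i\le u)\le Cn^4u(\log u)^2\,\frac{(1+\|x_i\|)^4}{i\log^2(1+i)}.\tag{11}$$

*The least score is attained almost surely. For each $k$ there is a number $D$, depending only on $k$ and $\kappa$, such that $E\|f_\sigma\|_s^k\le Cn^D$.*

*Proof.* Jensen's inequality gives $\log p_x\le\int\log(L_x/L_{x'})\,\mu(dx')$. By (8), the second moment of $\log^+p_x$ under $P_x$ is therefore at most $Cn^4(1+\|x\|)^4$. If $i\ge u^2$, then $S_i\le u$ implies $\log p_{x_i}\ge\frac12\log i$, and (11) follows from (9) and Chebyshev's inequality. If $i<u^2$, then $\log(1+i)\le3\log u$, and (9) alone suffices.

The right side of (11) is summable in $i$. By the Borel–Cantelli lemma $S_i\to\infty$ almost surely, so the least score is attained.

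Next write $S_1=(Z/L_f)(L_f/L_{x_1})$. The first factor has expectation 1. By (8), the logarithm of the second has $r$th absolute moment at most $Cn^{2r}$. Hence

$$Q(S_1>u)\le u^{-1/2}+Cn^{2r}(\log u)^{-r}.$$

If $\|f_\sigma\|_s>R$, then either $S_1>u$, or $S_i\le u$ for some $i$ with $\|x_i\|_s>R$. By (10) and (11), the second event has probability at most $Cn^4u(\log u)^2\exp(-R^\kappa/2)$. Take $\log u=R^\kappa/4$. For $r\ge2$ and large $R$ we obtain

$$P(\|f_\sigma\|_s>R)\le Cn^{2r}R^{-\kappa r}.$$

Choose $r$ with $\kappa r>k$ and integrate. Q.E.D.

Put $b=\min(s,1)/4$. The next lemma is the usual construction of a test from a covering.

**LEMMA 2.** *There are numbers $\eta_n$, independent of $A$ and smaller than every power of $1/n$ as $n\to\infty$, with the following property. For each $x\in H$ there is an event $V_x$ such that $P_x(V_x)\le\eta_n$ and*

$$Q(V_x^c)\le\eta_n+P\big(\|Af-Ax\|\le5n^{1-b},\ \|f\|_s\le n^b\big).$$

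*Proof.* On the ball $\|x'\|_s\le n^b$, discarding all coordinates after the first $Cn^{1/2}$ makes an error at most $n^{-b}/2$ in $H$. So this ball has an $n^{-b}$-net with at most $\exp(Cn^{1/2}\log n)$ points.

For each net point $x'$ with $\|Ax'-Ax\|>4n^{1-b}$, let $w$ be the unit vector in the direction of $Ax'-Ax$. Let $V_x$ be the event that $\langle y-Ax,w\rangle>n^{1-b}$ for at least one such $w$. Since $2-2b\ge3/2$,

$$P_x(V_x)\le\exp(Cn^{1/2}\log n-n^{3/2}/2).$$

Now suppose that $\|f\|_s\le n^b$ and $\|Af-Ax\|>5n^{1-b}$. A net point nearest to $f$ supplies a $w$ with $\langle Af-Ax,w\rangle\ge3n^{1-b}$. Given such an $f$, the event $V_x$ fails with probability at most $\exp(-n^{3/2})$. Finally, $P(\|f\|_s>n^b)\le C\exp(-n^{b\kappa})$ by (4). Q.E.D.

*Comments.* Inequality (9) shows that an example far down the list can have a small score only on a small set of data, whatever the operator is. Lemma 2 will show, under (5), that the same is true of an example near the top.

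## 3. One List for All Operators.

Let $\tilde f$ denote a second draw from the conditional law of $f$ given the data, conditionally independent of $f$. Then $E\|\tilde f-f\|^2=2R_*$. By a *loss* we mean a Borel function $\ell$ such that, for some $k$,

$$|\ell(x,x')|\le C(1+\|x\|_s+\|x'\|_s)^k.$$

**THEOREM 3.** *Assume (4), and let $\ell$ be a loss. For almost every list, the functional (6) has the following properties. For every bounded linear $K$ and every $\sigma>0$, problem (2) with $\alpha=2\sigma^2$ almost surely has a solution $f_\sigma$. For every such $K$ that satisfies (5), and every $M$,*

$$E\ell(f_\sigma,f)=E\ell(\tilde f,f)+O(\sigma^M)\quad\text{as }\sigma\downarrow0.\tag{12}$$

*In particular, (7) holds.*

*Comments.* If $R_*(K,\sigma)$ is bounded below by some power of $\sigma$, the ratio of the mean square error to $R_*$ tends to 2. Countably many losses can be handled by the same list.

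Let $|\cdot|$ be any norm dominated by $\|\cdot\|_s$. The triangle inequality shows that $E|\tilde f-f|$ is at most twice the mean error of any method in this norm. With the cosine basis and $s>1/2$, this includes the maximum norm. Thus (12) also controls the pointwise error, which is emphasized in [1].

For many ensembles, condition (5) holds for every injective operator.

**LEMMA 3.** *Let $K$ be bounded, linear and injective. Then (5) holds in each of the following cases.*

(a) *$f=f_0+\sum_{k\ge1}\xi_kw_k$, where $f_0,\xi_1,\xi_2,\dots$ are independent, each real variable $\xi_k$ has a bounded density, and the $w_k\in H$ are linearly independent.*

(b) *$\mu$ is log-concave and is not carried by a finite-dimensional affine subspace.*

*Proof.* In case (a), condition on everything except $\xi_1,\dots,\xi_d$. The event $\|Kf-a\|\le r$ confines these variables to an ellipsoid of volume $O(r^d)$, uniformly in $a$.

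In case (b), the covariance of $Kf$ has infinite rank. Some orthogonal projection of $Kf$ of rank $d$ therefore has a nondegenerate log-concave law. Such a law has a bounded density; see Borell [17]. Q.E.D.

In case (a), the term $f_0$ may be sparse, piecewise smooth, or of any other kind, and the added series may be arbitrarily small.

We deduce Theorem 3 from an estimate that is uniform in the operator and does not use linearity.

*Definition 1.* A family $\mathcal K$ of 1-Lipschitz maps $H\to\ell^2$ is *small* if it is closed under multiplication by numbers in $[0,1]$, and if for some $c$ the following holds. For each $0<\epsilon\le1/2$ there is a set of at most $\exp(\epsilon^{-c})$ 1-Lipschitz maps such that every $K\in\mathcal K$ satisfies

$$\|OKx-\bar Kx\|\le\epsilon(1+\|x\|_s)\quad\text{for all }x,$$

for some $\bar K$ in the set and some orthogonal operator $O$ on $\ell^2$.

**THEOREM 4.** *Assume (4). Let $\mathcal K$ be small, let $\ell$ be a loss, and let $M\ge1$. There is a number $\beta$ such that, for almost every list, there are $C$ and $\sigma_0>0$ with*

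$$|E\ell(f_\sigma,f)-E\ell(\tilde f,f)|\le C\sigma^M+C\sigma^{-\beta}q_K(14\sigma^b)\tag{13}$$

*for all $K\in\mathcal K$ and all $\sigma\le\sigma_0$.*

*Proof of Theorem 4.* We adjoin the times $T_i$ of Theorem 1, so that $\Pi=\{(x_i,T_i)\}$ is a Poisson process with intensity $\mu\otimes dt$. The conclusion involves only the list, so it suffices to prove it for almost every $\Pi$. Almost surely (10) holds, and $|\log(T_i/i)|\le i^{-1/3}$ for all large $i$.

*Part a: Reductions.* Let $n=\lceil1/\sigma\rceil$, so that $A=K/\sigma$ belongs to $n\mathcal K$. By Lemma 1, both $\ell(f_\sigma,f)$ and $\ell(\tilde f,f)$ have second moment at most $Cn^D$, where $D$ is not random. Put $\lambda=n^{M+D}$, and let $\phi$ be $\ell/\lambda$ truncated to $[-1,1]$. Replacing $\ell$ by $\lambda\phi$ changes each expectation in (13) by at most $Cn^{-M}$.

We now set

$$u=n^{2M+D},\qquad\delta=1/u,\qquad\epsilon=n^{-12}u^{-15},\qquad t_0=16u^4\big((n/\epsilon)^c+n\big),$$

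$$q=\sup_aP(\|Af-a\|\le7n^{1-b})\le q_K(14\sigma^b).$$

Here $\lambda\delta=n^{-M}$, and $\lambda t_0$ is bounded by a power of $n$. It is therefore enough to prove, for all large $n$ and all $A\in n\mathcal K$, that

$$|E\phi(f_\sigma,f)-E\phi(\tilde f,f)|\le C(\delta+t_0q).\tag{14}$$

An orthogonal transformation of the data does not change the expectations in (14). By Definition 1 we may thus assume that

$$\|Ax-\bar Ax\|\le\epsilon(1+\|x\|_s),\tag{15}$$

where $\bar A$ belongs to a nonrandom set $\mathcal N_n$ of at most $\exp((n/\epsilon)^c)$ maps with Lipschitz constant at most $n$. Objects formed from $\bar A$ carry a bar.

On $\|x\|_s\le n^b$, the right side of (15) is at most $2n^{1-b}$. Hence Lemma 2 gives, for every $x$,

$$P_x(V_x),\ \bar P_x(\bar V_x)\le\eta_n,\qquad Q(V_x^c),\ \bar Q(\bar V_x^c)\le q+\eta_n.\tag{16}$$

We take $n$ so large that $t_0u\eta_n\le\delta$ and $e^{6\delta}\le2$.

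*Part b: Concentration on the net.* Fix $\bar A\in\mathcal N_n$. Given $y$, assign to each point $(x,t)\in\Pi$ the *value* $t/\bar p_x(y)$. Call the point a *candidate* if $t>t_0$ and its value is at most $u$. Call $y$ *decided* if some candidate has value at most $u/2$, and every other candidate has a value more than $e^{6\delta}$ times as large. In that case let $x(y)$ be the location of this best candidate. Define two functions of $\Pi$:

$$F=\bar Q(y\text{ is not decided}),\qquad G=\bar E\big[\phi(x(y),f);\ y\text{ is decided}\big].$$

Adding a point $(x,t)$ changes the candidates only on a set of $y$ of $\bar Q$-measure

$$h(x,t)=1_{\{t>t_0\}}\,\bar Q(\bar p_x\ge t/u).$$

It therefore changes $F$ and $G$ by at most $2h$. Since $\int\bar p_x\,d\bar Q=1$, we have $h\le u/t_0$ and $\iint h\,d\mu\,dt\le u$.

Apply Theorem 2 with $h_0=2u/t_0$, $v=4u^2/t_0$ and $r=\delta$. Each of $F,G$ differs from its mean by more than $\delta$ with probability at most $2\exp(-t_0/(16u^4))$. The sum of these probabilities over $\mathcal N_n$ is at most $4e^{-n}$. So almost surely, for all large $n$ and all $\bar A\in\mathcal N_n$,

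$$|F-E_\Pi F|\le\delta,\qquad|G-E_\Pi G|\le\delta.\tag{17}$$

We next estimate the means. By Theorem 1, for almost every fixed $y$ the values of all the points form a unit Poisson process. The point of least value has the conditional law of $f$ given $y$, for the operator $\bar A$. The least value exceeds $u/2$ with probability $e^{-u/2}\le2\delta$. The ratio of the least value to the next is uniform on $(0,1)$, so it is at least $e^{-6\delta}$ with probability at most $6\delta$.

By (16), the expected number of points with $t\le t_0$ and value at most $u$, averaged over $y$, is

$$\int\!\!\int_0^{t_0}\bar Q(\bar p_x\ge t/u)\,dt\,\mu(dx)\le\sup_x\big[t_0\bar Q(\bar V_x^c)+u\bar P_x(\bar V_x)\big]\le t_0q+2\delta.$$

If none of these three exceptions occurs, then $y$ is decided and $x(y)$ is the location of the point of least value. With (17) this yields

$$F\le C(\delta+t_0q),\qquad|G-\bar E\phi(\tilde f,f)|\le C(\delta+t_0q).\tag{18}$$

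*Part c: Passage from the net to the given operator.* Pinsker's inequality and (15) give

$$\|L_x-\bar L_x\|_{L_1(\gamma)}\le\epsilon(1+\|x\|_s).$$

Hence the joint laws of $(f,y)$ for $A$ and $\bar A$ differ by at most $C\epsilon$ in total variation, and so do $Q$ and $\bar Q$. The same holds for the laws of $(f,\tilde f,y)$, because

$$L_xp_{x'}-\bar L_x\bar p_{x'}=(L_x-\bar L_x)p_{x'}+\bar p_x\big[(\bar Z-Z)p_{x'}+L_{x'}-\bar L_{x'}\big].$$

Therefore

$$|E\phi(\tilde f,f)-\bar E\phi(\tilde f,f)|\le C\epsilon.\tag{19}$$

We also use an elementary fact. If two probability densities are at $L_1$-distance $\rho$, then their logarithms differ by more than $\delta$ with probability at most $2\rho/\delta$, under either law.

We claim that the following four statements hold outside a set of $y$ of $Q$-measure at most $C(\delta+t_0q)$.

(i) $y$ is decided.

(ii) $|\log(Z/\bar Z)|\le\delta$.

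(iii) $|\log(L_{x_i}/\bar L_{x_i})|\le\delta$ for every $i$ with $\min(S_i,\bar S_i)\le u$.

(iv) $S_i>u$ for every $i\le2t_0$.

Statement (i) follows from (18), and (ii) from the elementary fact. By (9) and (16), statement (iv) fails with probability at most $2t_0(q+\eta_n+u\eta_n)$.

For (iii), let $\log I=n^8u^8$. By (10) and (11),

$$\sum_{i>I}Q(S_i\le u)\le Cn^4u^3(\log I)^{-1/2}=C\delta.$$

By (9), (10) and the elementary fact,

$$\sum_{i\le I}Q\big(S_i\le u,\ |\log(L_{x_i}/\bar L_{x_i})|>\delta\big)\le\sum_{i\le I}\frac ui\,\frac{2\epsilon(1+\|x_i\|_s)}{\delta}\le Cu^2\epsilon(\log I)^{3/2}=C\delta.$$

The same two estimates hold for $\bar S_i$ under $\bar Q$. The union of the resulting exceptional sets has $Q$-measure at most $C\delta+C\epsilon$. This proves the claim.

*Part d: The two minimizers agree.* For large $n$, the inequality $i>2t_0$ implies $T_i>t_0$, and $T_i>t_0$ implies $|\log(T_i/i)|\le\delta$.

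Suppose that (i)–(iv) hold. Write $Y_i=T_i/\bar p_{x_i}(y)$ for the value of the $i$th point, and let $j$ index the best candidate. Then $\bar S_j\le e^\delta Y_j\le u$. By (ii) and (iii), $S_j\le e^{3\delta}Y_j\le u$.

Let $i$ index $f_\sigma$. Then $S_i\le S_j\le u$, so (iv) gives $i>2t_0$. Using (ii) and (iii) again,

$$Y_i\le e^{3\delta}S_i\le e^{6\delta}Y_j\le u.$$

Thus the $i$th point is a candidate whose value is within the factor $e^{6\delta}$ of the best. Since $y$ is decided, $i=j$.

It follows that $|E\phi(f_\sigma,f)-G|\le C(\delta+t_0q)$. Together with (18) and (19), this proves (14). Q.E.D.

*Proof of Theorem 3.* Existence is contained in Lemma 1. Multiplying $K$ and $\sigma$ by the same constant changes nothing, so we may assume $\|K\|\le1$.

The linear contractions form a small family. Indeed, let $m=\lceil(2/\epsilon)^{1/s}\rceil$. Discarding the coordinates of $x$ after the first $m$ changes $Kx$ by at most $\epsilon\|x\|_s/2$. After an orthogonal transformation of the range, what remains of $K$ is an $m\times m$ matrix of norm at most 1. These matrices have an $\epsilon/2$-net in operator norm with at most $(1+4/\epsilon)^{m^2}$ elements.

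Now apply Theorem 4 for $M=1,2,\dots$. Under (5), the last term of (13) is smaller than every power of $\sigma$. Q.E.D.

*Comments.* The multiples $tK$, $0\le t\le1$, of one 1-Lipschitz map with $K(0)=0$ form a small family. So the same list also serves for any countable collection of Lipschitz nonlinear operators satisfying (5), provided that collection is specified in advance.

## 4. The Factor Two and Convexity.

We now allow the penalty to depend on $\sigma$ in any way.

*Definition 2.* A *kernel-independent procedure* is a family of Borel functionals $\Omega_\sigma:H\to(-\infty,\infty]$, none identically infinite, such that

$$J(x)=\Omega_\sigma(x)+\big(\|Kx\|^2-2\langle x,K^*g\rangle\big)/(2\sigma^2)\tag{20}$$

almost surely has a minimizer, for every $\sigma>0$ and every injective Hilbert–Schmidt $K$. We write $f_\sigma$ for any measurable choice of minimizer. This choice may depend on $K$.

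Both results of this section use one ensemble. Let $H_j$ be the plane spanned by $e_{3j-2},e_{3j-1}$, for $j\ge1$, and let $H_0$ be the closed span of the $e_{3j}$. Let $v_1,v_2,v_3$ be the vertices of an equilateral triangle inscribed in the unit circle. Set

$$f=\sum_{j\ge1}a_j(U_j+\xi_je_{3j}),\qquad a_j=2^{-j^2}.\tag{21}$$

Here $U_j\in H_j$ is uniform on the three vertices, $\xi_j$ is standard normal, and all these variables are independent.

This ensemble satisfies (4), and by Lemma 3 it satisfies (5) for every injective $K$. Revealing all the variables except $\xi_1$ shows that $R_*(K,\sigma)\ge c_K\sigma^2$ for small $\sigma$, with $c_K>0$. So for almost every list, the functional (6) satisfies $E\|f_\sigma-f\|^2/R_*\to2$ for every injective $K$.

**THEOREM 5.** *For the ensemble (21) and any kernel-independent procedure, there is an injective Hilbert–Schmidt $K$ such that*

$$\limsup_{\sigma\downarrow0}\ E\|f_\sigma-f\|^2/R_*(K,\sigma)\ge2.$$

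**THEOREM 6.** *For the ensemble (21), consider any kernel-independent procedure in which every $\Omega_\sigma$ is convex. Let $\psi>0$ be any function with $\psi(\sigma)\to0$ as $\sigma\downarrow0$. There is an injective Hilbert–Schmidt $K$ such that $R_*(K,\sigma)=O(\sigma^{2-\epsilon})$ for every $\epsilon>0$, while*

$$\limsup_{\sigma\downarrow0}\ E\|f_\sigma-f\|^2/\psi(\sigma)=\infty.$$

In both proofs $K$ is a direct sum of operators $K_j$ on the blocks $H_j$, with $K_0e_{3j}=2^{-j}e_{3j}$. Then $R_*$ is the sum of the least errors for the separate blocks. We write $z_j(x)\in\mathbb R^2$ for the component of $x$ in $H_j$, divided by $a_j$. Infima over $x$, and events asserting the existence of an $x$, are measurable after completion of the probability space, by the measurable projection theorem.

*Proof of Theorem 5.* When a block is unobserved, improving on the factor 2 requires the penalty to favor a point inside the circle. We show that another operator then turns this point into a false solution.

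*Part a: The triangle.* Let $0<\epsilon<1/4$ and $|z|\le1-\epsilon$. The point $z$ lies on at most one of the lines containing the sides. Choose a vertex $v$ such that $z$ lies on neither of the side lines through $v$. The parallel through $v$ to the opposite side is tangent to the circle, so it also misses $z$.

Thus $z-v$ is parallel to no side. If $\theta$ is a unit vector orthogonal to $z-v$, the three numbers $\langle\theta,v_l\rangle$ are distinct. By compactness, $v$ can be chosen so that they are at least $2c_\epsilon$ apart, where $c_\epsilon>0$ does not depend on $z$.

Since $|z-v|\ge\epsilon$, a rotation of $\theta$ through an angle $O(1/(\epsilon S))$ gives the following for all large $S$, uniformly in $z$:

$$S\langle\theta,z-v\rangle=6,\qquad|\langle\theta,v_l-v_m\rangle|\ge c_\epsilon\quad(l\ne m).\tag{22}$$

Fix such an $S=S(\epsilon)\ge1$, large enough that $\exp(-c_\epsilon^2S^2/8)\le\epsilon^2S^{-4}$. Then choose $\epsilon_j\to0$ so slowly that

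$$a_{j+1}^2/a_j^2=o\big(\epsilon_jS(\epsilon_j)^{-4}\big).\tag{23}$$

This also implies $a_j^2=o(\epsilon_j)$.

*Part b: The inductive construction.* Put $\sigma_0=1$. Suppose that $K_0,\dots,K_{j-1}$ and $\sigma_{j-1}$ have been chosen, with each $K_i$ injective. Write $\epsilon=\epsilon_j$ and $S=S(\epsilon_j)$. Choose $\sigma_j$ so small that

$$S\sigma_j/a_j\le2^{-j}\sigma_{j-1}^2,\tag{24}$$

and so that blocks $0,\dots,j-1$ contribute at most $a_{j+1}^2$ to $R_*(K,\sigma_j)$. All blocks other than $j$ then contribute at most $3a_{j+1}^2$.

We will take either $K_j=\sigma_j^2I$, or the matrix with rows $(S\sigma_j/a_j)\theta^T$ and $\sigma_j^2\theta_\perp^T$, where $\theta,\theta_\perp$ are orthonormal. In the second case we call the first row *strong*. By (24), the resulting $K$ is Hilbert–Schmidt. It is also injective.

Work at $\sigma=\sigma_j$, with $j$ large. Let $N$ be the set of $x$ whose component in $\bigoplus_{i\ge j}H_i$ has norm at most 1. If $f_\sigma\notin N$, then $\|f_\sigma-f\|^2\ge1/4$.

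Call all rows in blocks $i\ge j$ *weak*, except for the strong row of block $j$. Whatever the later choices, (24) shows that the weak rows together have Hilbert–Schmidt norm at most $2\sigma^2$. Their contribution to (20) therefore has absolute value at most 1 throughout $N$, on an event of probability $1-o(1)$. This event can be defined using only the noise in those rows.

Let $J_0$ consist of $\Omega_\sigma$ and the data terms from blocks $0,\dots,j-1$. Put $m_0=\inf_NJ_0$. Call $x\in N$ *favored* if $J_0(x)$ is finite and at most $m_0+2$. Let $\pi$ be the probability that some favored $x$ has $|z_j(x)|\le1-\epsilon$. This number is determined before $K_j$ is chosen.

*Part c: The case $\pi\le\epsilon$.* Take $K_j=\sigma_j^2I$. We have $R_*\le(1+o(1))a_j^2$. If $P(f_\sigma\notin N)\ge\epsilon$, the mean square error is at least $\epsilon/4$, which exceeds $2R_*$ for large $j$.

Otherwise, note that $f_\sigma$ is favored whenever it lies in $N$ and the weak rows contribute at most 1. So $z=z_j(f_\sigma)$ satisfies

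$$E|z|^2\ge(1-\epsilon)^2(1-2\epsilon-o(1))=1-o(1).$$

The normalized data in block $j$ are $a_j\sigma_jU_j$ plus standard noise, and $EU_j=0$. Hence $\bar U=E(U_j\mid g)$ has $E|\bar U|^2=o(1)$. Consequently

$$E|z-U_j|^2=E|z-\bar U|^2+1-E|\bar U|^2\ge2-o(1).$$

The mean square error is thus at least $(2-o(1))R_*$.

*Part d: The case $\pi>\epsilon$.* Cover the disk $|z|\le1-\epsilon$ by at most $9S^2$ disks of radius $1/S$, with centers in that disk. For one center $z^*$, with probability at least $\epsilon/(9S^2)$ there is a favored $x^*$ with $|z_j(x^*)-z^*|\le1/S$. Take $v,\theta$ from (22) for $z^*$, and use this $\theta$ in the strong row.

When $U_j=v$, the strong row contributes

$$\tfrac12\big(S\langle\theta,z_j(x)-v\rangle-w\big)^2$$

to (20), after addition of a constant. Here $w$ is standard normal.

Consider four events: $x^*$ exists, $U_j=v$, $5\le w\le7$, and the weak-row event of Part b. They are independent. Their intersection has probability at least $c'\epsilon S^{-2}$, with an absolute constant $c'>0$.

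On this intersection $J(x^*)\le m_0+2+2+1$. Every $x\in N$ with $|z_j(x)-v|\le1/S$ has $J(x)\ge m_0+8-1$. So $f_\sigma$ is not such a point, and

$$E\|f_\sigma-f\|^2\ge c'\epsilon S^{-4}a_j^2.$$

On the other hand, (22) shows that the strong row identifies $U_j$, except with probability at most $2\exp(-c_\epsilon^2S^2/8)$. Therefore

$$R_*\le6\epsilon^2S^{-4}a_j^2+3a_{j+1}^2.$$

By (23), the mean square error exceeds $2R_*$ for large $j$.

In both cases the ratio at $\sigma_j$ is at least $2-o(1)$, and $\sigma_j\to0$. Q.E.D.

*Proof of Theorem 6.* Choose $\sigma_j\downarrow0$ with $\sigma_j\le1$ and $\psi(\sigma_j)\le a_j^2/j$. Let $\theta_l$ be a unit vector orthogonal to $v_l$. Given a sequence $l_j\in\{1,2,3\}$, let $K_j$ have three rows: the strong row $2^{-j}\theta_{l_j}^T$, and the two weak rows of $2^{-j}\sigma_jI$. Every such $K$ is injective and Hilbert–Schmidt.

*Part a: The least error.* The inner products of $\theta_l$ with the vertices are $0$ and $\pm\sqrt3/2$. Estimate $U_j$ by the vertex that best fits the strong row. By Chebyshev's inequality, block $j$ contributes at most $C\min(a_j^2,4^j\sigma^2)$ to $R_*$. The coordinate $e_{3j}$ satisfies the same bound. Summing over $j$ gives, for small $\sigma$,

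$$R_*\le\sigma^2\exp\big(C\sqrt{\log(1/\sigma)}\big).$$

*Part b: A consequence of convexity.* Fix $j$, and let $J_0:H\to(-\infty,\infty]$ be strictly convex. Call $l$ *attainable* if there is an $x^l$ with $|z_j(x^l)-v_l|\le1/4$ that minimizes $J_0$, with finite value, on some hyperplane $\langle\theta_l,z_j(x)\rangle=\text{constant}$.

The three indices cannot all be attainable. Otherwise, choose $l$ with $J_0(x^l)$ largest. The other two points lie on opposite sides of the hyperplane belonging to $l$, since $\sqrt3/2-1/4>1/4$. The segment joining them meets this hyperplane at a point $x$ with $J_0(x)\le J_0(x^l)$. But $\langle v_l,z_j(x)\rangle\le-1/4$ and $\langle v_l,z_j(x^l)\rangle\ge3/4$, so $x\ne x^l$. This contradicts uniqueness of the minimizer on the hyperplane.

*Part c: Choice of the operator.* Take the $l_j$ independent and uniform. At $\sigma=\sigma_j$, let $J_0$ be (20) without the strong row of block $j$. It is strictly convex, because the remaining rows form an injective operator. The minimizer of (20) also minimizes $J_0$ on a hyperplane of the kind in Part b, with $l=l_j$.

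Replace the data in the two weak rows of block $j$ by pure noise. This changes the joint law by at most $2^{-j}$ in total variation, and it makes $J_0$ independent of $(l_j,U_j)$. By Part b, with probability at least $1/9$ the index $l_j$ is then not attainable and $U_j=v_{l_j}$. Under the original law, it follows that

$$P\big(|z_j(f_{\sigma_j})-U_j|>1/4\big)\ge1/9-2^{-j},$$

where the probability includes the choice of $K$.

Apply Fatou's lemma to the conditional probabilities of the complementary events, given $K$. It yields one $K$ for which the displayed event has probability at least $1/10$ for infinitely many $j$. For these $j$,

$$E\|f_{\sigma_j}-f\|^2\ge a_j^2/160\ge j\,\psi(\sigma_j)/160.$$

Q.E.D.

## 5. Summary.

Under conditions (4) and (5), the smoothing functional need not depend on the operator. One functional, determined by examples of the solution, attains twice the least mean square error, up to a term smaller than every power of the noise level. For the ensemble (21), no kernel-independent procedure has a smaller factor for all injective operators. In this sense Aref'eva's principle extends from linear methods to all methods, and 2 is the exact price in the worst case.

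Cullum's recommendation to take the kernel into account remains necessary in general if the regularized problems are to be convex. By Theorem 6, a convex kernel-independent procedure can converge arbitrarily slowly on a problem for which (6) gives mean square error $\sigma^{2-o(1)}$.

These results have limits. They concern the error averaged over the ensemble, rather than the worst error over a class of solutions. The functional (6) has finite level sets, but its minimizer is in general a discontinuous function of the data. Our proof bounds the relevant part of the list only by the exponential of a power of $1/\sigma$, so it does not provide a practical numerical method.

Three questions remain open:

- Can (5) be removed for injective operators by using a different functional?
- Do Theorems 5 and 6 persist when $\Omega$ is independent of $K$ but $\alpha$ may be tuned to $K$?
- Does every log-concave ensemble admit a convex kernel-independent procedure whose error is within a constant factor of $R_*$?
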